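\documentclass[12pt]{amsproc}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb}

\newcommand{\mL}{\mathcal{L}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Wopt}{W^{\star}}
\newcommand{\Wp}{W^{\mathrm{prop}}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title[Proportional Allocation with Private Valuations]{Generalized
Proportional Allocation for Unicast Service with Independent Private
Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The generalized proportional allocation of Sinha and Anastasopoulos keeps a
network feasible by multiplying all demands by one common factor. We ask how
much welfare such a rule can retain when each agent submits his demand once,
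knowing only his own valuation. Valuations are concave and are drawn
independently from finitely supported priors that the agents know. There are
$L$ links, and no agent can occupy more than a fraction $\beta\le1$ of a link.
We show that the worst-case ratio of the optimal welfare to the best
proportional welfare is $1+(1+o(1))(\gamma-1)$ as $L\to\infty$, uniformly in
$\beta$, where $\gamma>1$ solves $\gamma\ln\gamma-\gamma+1=\beta\ln L$. In the
original model, $\beta=1$, this is $(1+o(1))\ln L/\ln\ln L$. We construct two
proportional mechanisms that do not use the prior and always have Bayes--Nash
equilibria. The first meets the asymptotic bound in every equilibrium, and
under complete information it fully implements the optimum in pure Nash
equilibria. The second has a single price for the whole network. On every
network and for every such prior, each of its equilibria obtains a constant
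fraction of the most that any proportional rule could obtain from obedient
agents. The fraction can be made $1-O(\sqrt\beta)$, whatever the number of
links.
\end{abstract}

\maketitle

\section{Centralised Problem}\label{secCP}

Let $\mN=\{1,\dots,N\}$ be a set of $N\ge2$ agents who send data along fixed
routes in a network with a set $\mL$ of $L\ge2$ links. One unit of rate for
agent $i$ takes up a fraction $a_i^l\ge0$ of the capacity of link $l$, with
$a_i^l=0$ off his route. His rate is also limited by a publicly known maximum
$b_i>0$. For valuations $v=(v_i)_{i\in\mN}$ the centralised problem is
\begin{equation}\label{CP}\tag{CP}
\max_x\ \sum_{i\in\mN}v_i(x_i)\quad\text{s.t.}\quad
0\le x_i\le b_i\ \ \forall i\in\mN,\qquad a^l\cdot x\le1\ \ \forall l\in\mL.
\end{equation}
We call $g(y)=\max_{l}a^l\cdot y$ the \emph{peak load} of $y\in\R_+^N$. The
function $g$ is nondecreasing, convex and positively homogeneous.

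\subsection{Assumptions}
\begin{enumerate}
\item[(A1)] Each $v_i:\R_+\to\R_+$ is continuous, concave and nondecreasing,
with $v_i(0)=0$. An agent who pays tax $t_i$ has utility $v_i(x_i)-t_i$.
\item[(A2)] The valuations $v_1,\dots,v_N$ are independent, and each has
finitely many possible realisations, called types. Agent $i$ observes only
$v_i$.
\item[(A3)] $a_i^lb_i\le\beta$ for all $i$ and $l$, where $0<\beta\le1$.
\end{enumerate}
The networks of \cite{SA} are the case $b_i=1/\max_la_i^l$, $\beta=1$, in which
the constraints $x_i\le b_i$ are redundant. Small $\beta$ describes links that
are wide compared with any one flow. We write $\Wopt$ for the expected optimal
value of \eqref{CP}. We will often use the following consequence of (A1):
\begin{equation}\label{conc}
v_i(sx)\ge s\,v_i(x)\quad(0\le s\le1),\qquad v_i(sx)\le s\,v_i(x)\quad(s\ge1).
\end{equation}

\subsection{Proportional mechanisms}
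In a \emph{proportional mechanism} the agents simultaneously send one message
each, and the message of agent $i$ contains a demand $y_i\ge0$. The allocation
is $x=ry$, where the scalar $r\ge0$ may depend on all the messages and must
make $x$ feasible. The taxes and the other parts of the messages are arbitrary.
Both mechanisms of \cite{SA} are proportional.

A strategy selects a message from the agent's type and his private random
coins. An \emph{equilibrium} is a Bayes--Nash equilibrium, possibly mixed.
Quoted prices are required to have finite second moments, so that expected
taxes are defined. The \emph{welfare} of a strategy profile is
$\E\sum_iv_i(x_i)$. \emph{Complete information} is the case in which every
agent has one type.

Let $\Wp$ be the supremum of the welfare over all proportional mechanisms and
all strategy profiles, whether or not they are equilibria. The largest feasible
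$r$ is always best, so
\begin{equation}\label{Wprop}
\Wp=\sup\ \E\sum_iv_i\bigl(y_i/\hat g(y)\bigr),\qquad
\hat g(y)=\max\Bigl\{g(y),\ \max_i\frac{y_i}{b_i}\Bigr\},
\end{equation}
where the supremum is over demand strategies and $0/0=0$. Our question is the
following.
\begin{quote}
\emph{How large is $\Wp$, and can a designer who does not know the prior obtain
it in every equilibrium?}
\end{quote}

The results of \cite{SA} concern Nash equilibria under complete information,
and its authors express reservations about that solution concept when
valuations are private. Their taxes do not carry over to the present setting.

\begin{proposition}\label{propnone}
Take two disjoint links of unit capacity with two agents on each and unit
coefficients. Let $v_i(x)=\theta_i\ln(1+x)$, with the $\theta_i$ independent
and uniform on $\{2,3\}$. The weakly budget balanced mechanism of
\cite[Section 3]{SA} has no equilibrium, for any value of its parameter
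$\eta>0$.
\end{proposition}

\begin{proof}
Let $i$ and $j$ share a link. In that mechanism $r$ is the minimum of one
factor per link. The factor is $1/(y_i+y_j)$ if both demands are positive,
$1/(y_i+1)$ if only $y_i$ is, and $+\infty$ if neither is. Hence $x_i$ is
strictly increasing in $y_i$. Agent $i$ also quotes a price $p_i\ge0$, and pays
\[
x_ip_j+(p_i-p_j)^2+\eta\,p_j(p_i-p_j)s,\qquad s=1-x_i-x_j\ge0.
\]
In equilibrium, optimality of the quote gives
$p_i=\bigl(\E[p_j(1-\eta s/2)\mid y_i]\bigr)^+\le\E p_j$ almost surely.
Likewise $p_j\le\E p_i$. So both quotes equal a constant $p$, and $p\,\E s=0$.
If $p=0$, agent $i$ gains by raising his demand. Therefore both links are
saturated almost surely.

Saturation requires that all four demands be positive and that the two links
have the same total demand. By independence, every demand is then constant.
Agent $i$ can move $x_i$ continuously in either direction at unit price $p$.
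Hence $\theta_i/(1+x_i)=p$ for both values of $\theta_i$, which is impossible.
\end{proof}

Sections \ref{secLink} and \ref{secPeak} give two new mechanisms. Section
\ref{secLimits} shows that, among proportional mechanisms, the first is
asymptotically optimal in the worst case and the second is approximately
optimal on every instance.

\section{Two Reformulations of the Centralised Problem}\label{secRef}

The taxes in Proposition \ref{propnone} fail because they need a priced link to
be full at every realisation of the types. We therefore impose the capacity
constraints only in expectation, which can be done in two ways. A \emph{plan}
is a vector $z$ in which $z_i\in[0,b_i]$ is a function of $v_i$ alone.

\subsection{First reformulation: expected link loads}
\begin{equation}\label{CP1}\tag{CP$_1$}
W_1=\max_{\text{plans }z}\ \sum_i\E v_i(z_i)\quad\text{s.t.}\quad
\max_l\E[a^l\cdot z]\le1.
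\end{equation}
If $x^\star(v)$ solves \eqref{CP}, the plan $z_i=\E[x_i^\star\mid v_i]$ is
feasible here. Jensen's inequality then gives $W_1\ge\Wopt$.

\subsection{Second reformulation: expected peak load}
\begin{equation}\label{CP2}\tag{CP$_2$}
W_2=\max_{\text{plans }z}\ \sum_i\E v_i(z_i)\quad\text{s.t.}\quad
\E\bigl[\max_la^l\cdot z\bigr]\le1.
\end{equation}
Letting $z_i$ depend on private coins as well does not increase $W_2$. Indeed,
replacing $z_i$ by $\E[z_i\mid v_i]$ neither lowers the objective nor raises
$\E g(z)$.

\subsection{Estimates for the peak load}
Put $H(s)=s\ln s-s+1$ and define $\gamma>1$ by
\[
H(\gamma)=\beta\ln L .
\]
Since $H(s)\ge s$ for $s\ge e^2$, we have $\gamma\le\max\{e^2,\ln L\}$. Since
$H(s)\le(s-1)\ln s$ and $s\ln s\le(s-1)(1+\ln s)$, we also have
$\beta\gamma/(\gamma-1)^2\le(1+\ln\gamma)/\ln L$. Thus, as $L\to\infty$ and
uniformly in $\beta$,
\begin{equation}\label{gam}
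\gamma=O(\ln L),\qquad \beta\le\sqrt\beta\le\sqrt{\beta\gamma}=o(\gamma-1).
\end{equation}

\begin{lemma}[Peak Load]\label{lempeak}
Let $y_i\in[0,b_i]$, $i\in\mN$, be independent.
\begin{enumerate}
\item[(a)] If $\E g(y)\le T$, then
$\E\max\{T,g(y)\}\le T+\frac12\sqrt{\beta T}$.
\item[(b)] For $Z=\max\{1,g(y)\}$ we have $\E[1/Z]\le(1+\beta)/\E Z$.
\item[(c)] If $\E[a^l\cdot y]\le1$ for all $l$, then $\E g(y)\le\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the Efron--Stein inequality \cite[Theorem 3.1]{BLM}: if $X$ is a bounded
function of independent variables and $X_i$ is a bounded function of all but
the $i$th, then $\Var X\le\sum_i\E(X-X_i)^2$. If link $l$ attains $g(y)$, then
$0\le g(y)-g(0,y_{-i})\le a_i^ly_i\le\beta$, and these differences sum to at
most $g(y)$. Hence $\Var g(y)\le\beta\,\E g(y)$.

Part (a) follows from $\E(X-\E X)^+=\frac12\E|X-\E X|\le\frac12\sqrt{\Var X}$.

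For (b), let $\mu=\E Z$. We have $Z\ge1$ and $\Var Z\le\Var g(y)\le\beta\mu$.
Now take expectations in the identity
\[
\frac1Z=\frac1\mu-\frac{Z-\mu}{\mu^2}+\frac{(Z-\mu)^2}{\mu^2Z}.
\]

For (c), the inequality $\gamma^s\le1+(\gamma-1)s$ on $[0,1]$ and independence
give $\E\gamma^{a^l\cdot y/\beta}\le e^{(\gamma-1)/\beta}$. By Jensen's
inequality,
$\gamma^{\E g(y)/\beta}\le Le^{(\gamma-1)/\beta}=\gamma^{\gamma/\beta}$.
\end{proof}

\section{A Mechanism with Link Prices}\label{secLink}

\subsection{Information assumptions}
The designer knows the numbers $a_i^l$ and $b_i$. He knows nothing about the
valuations beyond (A1) and (A2). The prior is common knowledge among the
agents.

\subsection{Mechanism}\label{secTemplate}
We describe the construction in a form that also covers Section \ref{secPeak}.
Each agent sends a demand $y_i\in[0,b_i]$, and the allocation is
\begin{equation}\label{alloc}
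x=r(y)\,y,\qquad r(y)=1/\max\{1,g(y)\}.
\end{equation}
The designer fixes a target $T>0$, continuous convex load functions
$\phi=(\phi_1,\dots,\phi_K)\ge0$ of the demands, and charges $\tau_i(y,p)\ge0$
defined for price vectors $p\in\R_+^K$. The charges are continuous and linear
in $p$, and for some constant $c>0$ they satisfy
\begin{equation}\label{charge}
\tau_i(y,p)=0\ \text{ if }y_i=0,\qquad
\sum_i\tau_i(y,p)\ge c\,p\cdot\phi(y).
\end{equation}

Each agent $j\in\{1,2\}$ additionally sends a price vector $p_j\in\R_+^K$ and a
forecast $f_j\in[0,b_1]$ of the mean demand of agent $1$. With
$\xi=\phi(f_2,y_{-1})-T\mathbf 1$, the taxes are
\begin{align*}
t_1&=\tau_1(y,p_2)+\|p_1-p_2\|^2-2(p_1-p_2)\cdot\xi+(f_1-f_2)^2,\\
t_2&=\tau_2(y,p_1)+\|p_2-p_1\|^2+(f_2-y_1)^2-(f_1-y_1)^2,\\
t_i&=\tau_i(y,p_1)\qquad(i\ge3).
\end{align*}
Agent $1$ is rewarded for moving prices in the direction of the excess demand
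$\xi$. The forecast $f_2$ stands in for his demand in $\xi$, so that he cannot
influence it.

In the \emph{link price mechanism} we take $K=L$, $T=1$ and
\[
\phi_l(y)=a^l\cdot y,\qquad \tau_i(y,p)=x_i\sum_lp^la_i^l .
\]
Condition \eqref{charge} holds with $c=r(b_1,\dots,b_N)$. We denote the induced
game by $\mG_1$.

\subsection{Results}

\begin{theorem}[Link Prices]\label{thlink}
Under {\rm(A1)--(A3)}, the game $\mG_1$ has an equilibrium. In every
equilibrium all taxes are nonnegative, every type has nonnegative expected
utility, and the welfare is at least $\Wopt/\Gamma$, where
\[
\Gamma=\gamma+\beta+\tfrac12\sqrt{\beta\gamma}.
\]
Under complete information, pure equilibria exist and all of them solve
\eqref{CP}.
\end{theorem}

The proof rests on three lemmas. They hold for every choice of $T$, $\phi$ and
$\tau$ allowed in Section \ref{secTemplate}.

\begin{lemma}[Feasibility]\label{lemfeas}
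The allocation \eqref{alloc} is always feasible. For fixed $y_{-i}$, the rate
$x_i(u,y_{-i})$ is continuous, concave and strictly increasing in
$u\in[0,b_i]$.
\end{lemma}

\begin{proof}
We have $x\le y$ and $g(x)\le1$. Let $d_l=\sum_{j\ne i}a_j^ly_j$. A link with
$d_l=0$ has load at most $\beta\le1$ and does not affect $r$. So $x_i$ is the
minimum of $u$ and of the functions $u/(a_i^lu+d_l)$ with $d_l>0$. Each of
these has the three properties.
\end{proof}

\begin{lemma}[Complementary Slackness in Expectation]\label{lemCS}
A strategy profile is an equilibrium if and only if there is a nonrandom
$p\in\R_+^K$ such that
\begin{enumerate}
\item[(i)] $p_1=p_2=p$ and $f_1=f_2=\E y_1$ almost surely;
\item[(ii)] $\E\phi_k(\E y_1,y_{-1})\le T$ for all $k$, with equality if
$p^k>0$;
\item[(iii)] the demand of every type of every agent $i$ almost surely
maximises his expectation of $v_i(x_i)-\tau_i(y,p)$.
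\end{enumerate}
In equilibrium $t_i=\tau_i(y,p)\ge0$, and every type has nonnegative expected
utility.
\end{lemma}

\begin{proof}
An agent's quotes affect neither his rate nor his charge, and his demand does
not affect the rest of his own tax. He therefore optimises demand and quotes
separately. By independence, the distribution of the other messages does not
depend on his type.

The unique optimal quotes of agent $2$ are $p_2=\E p_1$ and $f_2=\E y_1$, which
are nonrandom. Against these, the unique optimal quotes of agent $1$ are
$f_1=f_2$ and $p_1=(p_2+\E\xi)^+$, which are nonrandom too. So all quotes are
optimal exactly when (i) holds and $p=(p+\E\xi)^+$. This equation is (ii).
Given (i), optimality of the demands is (iii).

Under (i) the terms of $t_i$ other than $\tau_i$ sum to zero, and by
\eqref{charge} the demand $0$ yields utility $0$.
\end{proof}

\begin{lemma}[Existence]\label{lemexist}
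An equilibrium exists.
\end{lemma}

\begin{proof}
Choose $\Lambda$ with $c\Lambda T>\sum_i\E v_i(b_i)$, and consider the
following auxiliary game. Each type of each agent $i$ is a player, who chooses
a demand in $[0,b_i]$ and receives his expectation of $v_i(x_i)-\tau_i(y,p)$.
A forecaster chooses $f\in[0,b_1]$ and receives $-\E(f-y_1)^2$. An auctioneer
chooses $p\in[0,\Lambda]^K$ and receives $p\cdot(\E\phi(f,y_{-1})-T\mathbf1)$.

A game with finitely many players, compact metric action sets and continuous
payoffs has a mixed equilibrium \cite{Glicksberg}. In it, $f=\E y_1$. All
payoffs are affine in $p$, so we may replace $p$ by its mean.

Suppose that $p^k=\Lambda$. Optimality for the auctioneer gives
$\E\phi_k(f,y_{-1})\ge T$, and so $\E\phi_k(y)\ge T$ by convexity and
independence. By \eqref{charge}, the expected charges total at least
$c\Lambda T>\sum_i\E v_i(b_i)$. This is impossible, because every type can
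secure payoff $0$. Hence $p^k<\Lambda$ for all $k$, and optimality for the
auctioneer gives (ii). Condition (iii) holds by construction, and we define the
quotes by (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thlink}]
By Lemmas \ref{lemCS} and \ref{lemexist}, only the welfare bound and the last
sentence remain. Fix an equilibrium and put $q_i=\sum_lp^la_i^l$. Since $\phi$
is linear, (ii) gives
\[
\E[a^l\cdot y]\le1\quad\forall l,\qquad \sum_iq_i\,\E y_i=\sum_lp^l .
\]
For $u\in[0,b_i]$ we have $1/r(u,y_{-i})\le\beta+\max\{\gamma,g(0,y_{-i})\}$.
Lemma \ref{lempeak}(a),(c) and Jensen's inequality give
\begin{equation}\label{Er}
\E\,r(u,y_{-i})\ge1/\Gamma .
\end{equation}
By independence, the expected revenue therefore satisfies
\[
\sum_i\E t_i=\sum_iq_i\,\E[y_ir(y)]\ge\frac1\Gamma\sum_lp^l .
\]

Let $z$ solve \eqref{CP1}. Agent $i$ may demand $z_i$ when $v_i(z_i)\ge q_iz_i$
and $0$ otherwise. By \eqref{conc},
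$v_i(rz_i)-q_irz_i\ge r\,(v_i(z_i)-q_iz_i)$ for $r\le1$. So \eqref{Er} shows
that each type has equilibrium utility at least $(v_i(z_i)-q_iz_i)/\Gamma$, and
\[
\sum_i\E[v_i(x_i)-t_i]\ge\frac1\Gamma\Bigl(W_1-\sum_lp^l\,\E[a^l\cdot z]\Bigr)
\ge\frac1\Gamma\Bigl(W_1-\sum_lp^l\Bigr).
\]
Adding the revenue shows that the welfare is at least
$W_1/\Gamma\ge\Wopt/\Gamma$.

Now assume complete information. In a pure equilibrium, (ii) gives $g(y)\le1$,
so $x=y$, and it gives $p^l(a^l\cdot x-1)=0$ for all $l$. By Lemma
\ref{lemfeas}, agent $i$ can obtain every rate in a neighbourhood of $x_i$ in
$[0,b_i]$. Thus $x_i$ is a local, hence global, maximiser of the concave
function $v_i(u)-q_iu$ on $[0,b_i]$. These are the optimality conditions of
\eqref{CP}. Conversely, Slater's condition provides multipliers $p$ for the
link constraints at an optimum $x^\star$. Then $y=x^\star$, with the quotes in
(i), satisfies (ii) and (iii).
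\end{proof}

\section{A Mechanism with a Single Price}\label{secPeak}

Link prices miss an externality of proportional allocation: an overload on one
link slows down every agent in the network. For example, let $\beta=b_i=1$ and
take $L-1$ disjoint links of unit capacity with $n$ agents each. Each of these
agents has valuation $x$ with probability $1/(2n)$ and valuation $0$ otherwise.
A last link carries one agent, whose valuation is $L^2x$. Clearly $\Wp\ge L^2$.

In any equilibrium of $\mG_1$ the first $L-1$ links have price $0$, because a
positive price would make the expected load at most $1/2$. Every agent with
valuation $x$ therefore demands $1$. For fixed $n$ and $L\to\infty$, some link
has load $n$ with probability tending to $1$, and the welfare is at most
$(1/n+o(1))L^2$. So $\mG_1$ can obtain an arbitrarily small fraction of $\Wp$.
To correct this, we price the one constraint of \eqref{CP2}.

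\subsection{Information assumptions}
The designer and the agents know what they knew in Section \ref{secLink}.

\subsection{Mechanism}
Fix any $\varepsilon\in(0,\frac12)$ and define the smoothed peak load
\[
G(y)=\varepsilon\log_L\sum_{l}L^{a^l\cdot y/\varepsilon}.
\]
This function is smooth and convex, with $G\ge g$ and $G(0)=\varepsilon$. Its
gradient is a convex combination $\sum_lw_l(y)a^l$ with positive continuous
weights. Hence, for $y,z\in\R_+^N$,
\begin{equation}\label{grad}
\nabla G(y)\cdot z\le g(z),\qquad
\nabla G(y)\cdot y\ge G(y)-G(0)\ge g(y)-\varepsilon .
\end{equation}
We use the construction of Section \ref{secTemplate} with $K=1$,
$T=1-\varepsilon$ and
\[
\phi(y)=g(y),\qquad\tau_i(y,p)=p\,\bigl(G(y)-G(0,y_{-i})\bigr).
\]
Each agent thus pays for what he adds to the smoothed peak load. If $c$ is the
least weight $w_l(y)$ over all links and all admissible demands, then
$\sum_i\tau_i\ge cp\sum_la^l\cdot y\ge cp\,g(y)$, so \eqref{charge} holds. The
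messages consist of $N+4$ real numbers in total. We denote the induced game by
$\mG_2$.

\subsection{Results}

\begin{theorem}[Single Price]\label{thpeak}
Under {\rm(A1)--(A3)}, the game $\mG_2$ has an equilibrium. In every
equilibrium all taxes are nonnegative, every type has nonnegative expected
utility, and the welfare is at least
\[
\frac{1-2\varepsilon}{1+2\beta+\frac12\sqrt\beta}\;W_2 .
\]
\end{theorem}

Fix an equilibrium, with price $p$ and welfare $W$. For a given type $v_i$, let
$V_i(u)$ be the expectation of $v_i(x_i(u,y_{-i}))$ over $y_{-i}$.

\begin{lemma}[Stationarity]\label{lemstat}
Every plan $z$ with $\E g(z)\le1-2\varepsilon$ satisfies
$\sum_i\E V_i(z_i)\le W$.
\end{lemma}

\begin{proof}
By Lemma \ref{lemfeas} and (A1), $V_i$ is concave. The expected charge
$Q_i(u)=\E\,\tau_i((u,y_{-i}),p)$ is differentiable, with
$Q_i'(u)=p\,\E\,\partial_iG(u,y_{-i})$. If $y_i$ is a best response and
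$0<s<1$, then
\[
s\bigl(V_i(z_i)-V_i(y_i)\bigr)\le V_i(y_i+s(z_i-y_i))-V_i(y_i)
\le Q_i(y_i+s(z_i-y_i))-Q_i(y_i).
\]
Dividing by $s$ and letting $s\to0$ gives
$V_i(z_i)-V_i(y_i)\le Q_i'(y_i)(z_i-y_i)$. We take expectations and sum over
$i$. Since $(v_i,y_i)$ is independent of $y_{-i}$, \eqref{grad} gives
\[
\sum_i\E V_i(z_i)-W\le p\,\E\bigl[\nabla G(y)\cdot(z-y)\bigr]
\le p\,\bigl(1-\varepsilon-\E g(y)\bigr).
\]
If $p>0$, convexity and Lemma \ref{lemCS}(ii) give
$\E g(y)\ge\E g(\E y_1,y_{-1})=1-\varepsilon$. So the right side is never
positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thpeak}]
By Lemmas \ref{lemCS} and \ref{lemexist}, only the welfare bound remains. Lemma
\ref{lemCS}(ii) gives $\E g(0,y_{-1})\le1$. For every agent $i$ and every
$u\in[0,b_i]$,
\[
1/r(u,y_{-i})\le2\beta+\max\{1,g(0,y_{-1})\}.
\]
By \eqref{conc}, Jensen's inequality and Lemma \ref{lempeak}(a),
\[
V_i(u)\ge v_i(u)\,\E\,r(u,y_{-i})\ge\frac{v_i(u)}{1+2\beta+\frac12\sqrt\beta}.
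\]
Apply Lemma \ref{lemstat} to $1-2\varepsilon$ times a solution of \eqref{CP2},
and use \eqref{conc} once more.
\end{proof}

\section{Limits of Proportional Allocation}\label{secLimits}

The bounds of this section make no use of incentives. They apply even when the
designer knows the prior and the agents follow his instructions.

\subsection{A bound for every instance}

\begin{theorem}[Every Instance]\label{thinst}
Under {\rm(A1)--(A3)},
\[
\Wp\le C(\beta)\,W_2,\qquad
C(\beta)=(1+\beta)^3\bigl(1+\beta+\beta\ln(1+1/\beta)\bigr).
\]
Consequently, every equilibrium of $\mG_2$ has welfare at least
$(1-2\varepsilon)\Wp/76$, and also at least
$(1-2\varepsilon-O(\sqrt\beta))\,\Wp$, where the implied constant is absolute.
\end{theorem}

The demands in \eqref{Wprop} are unbounded, so agents can establish priorities
by using very different orders of magnitude, and $\hat g(y)$ need not be
concentrated. The proof finds one scale at which most of the welfare is
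produced.

\begin{proof}
Fix demand strategies in \eqref{Wprop}, and put $\kappa=1+\ln(1+1/\beta)$. If
$\sum_i\Prob(y_i>0)\le\kappa$, the randomised plan $b_i\mathbf1_{\{y_i>0\}}$
dominates the allocation and has expected peak load at most $\beta\kappa$. By
\eqref{conc}, the welfare is then at most $(1+\beta\kappa)W_2$.

Otherwise there is $s>0$ with
$\sum_i\Prob(y_i>sb_i)\le\kappa\le\sum_i\Prob(y_i\ge sb_i)$. Dividing all
demands by $s$ does not change the allocation, so assume $s=1$. Breaking ties
with private coins, choose independent events $A_i$ with
\[
\{y_i>b_i\}\subseteq A_i\subseteq\{y_i\ge b_i\},\qquad
\sum_i\Prob(A_i)=\kappa .
\]
Put $z_i=y_i\mathbf1_{A_i^c}\in[0,b_i]$, $Z=\max\{1,g(z)\}$ and $\mu=\E Z$. We
split $\E v_i(x_i)$ according to three events.

\emph{Case 1: $A_i$ occurs.} The contribution is at most
$\E v_i(b_i\mathbf1_{A_i})$.

\emph{Case 2: $A_i$ fails and some other $A_j$ occurs.} Here
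$\hat g(y)\ge Z_i:=\max\{1,g(0,z_{-i})\}$, so $x_i\le z_i/Z_i$. The variable
$Z_i$ is independent of $(v_i,z_i)$, and $Z\le Z_i+\beta\le(1+\beta)Z_i$. Lemma
\ref{lempeak}(b) gives $\E[1/Z_i]\le(1+\beta)^2/\mu$. By Jensen's inequality
and \eqref{conc}, the contribution is at most $(1+\beta)^2\,\E v_i(z_i/\mu)$.

The randomised plan $b_i\mathbf1_{A_i}+z_i/\mu$ takes values in $[0,b_i]$,
since at most one of its two terms is nonzero. Its expected peak load is at
most $\beta\kappa+1$. Summed over $i$, Cases 1 and 2 therefore contribute at
most $(1+\beta)^2(1+\beta\kappa)W_2$.

\emph{Case 3: no $A_j$ occurs.} We may assume that $\Prob(A_j)<1$ for all $j$.
Define new strategies as follows. On $A_j^c$ let $y_j'=y_j$. On $A_j$ let
$y_j'$ be a fresh private sample from the law of $y_j$ given $A_j^c$. Then
$y_j'$ has this law unconditionally. The contribution of agent $i$ equals
\[
\prod_{j\ne i}\Prob(A_j^c)\cdot
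\E\Bigl[\mathbf1_{A_i^c}\,v_i\bigl(y_i/\hat g(y_i,y'_{-i})\bigr)\Bigr]
\le e^{1-\kappa}\,\E v_i\bigl(y_i'/\hat g(y')\bigr).
\]
The profile $y'$ is admissible in \eqref{Wprop}, so the sum over $i$ is at most
$e^{1-\kappa}\Wp=\frac{\beta}{1+\beta}\Wp$.

Taking the supremum over strategies gives
\[
\Wp\le(1+\beta)^2(1+\beta\kappa)W_2+\frac\beta{1+\beta}\Wp .
\]
Since $\Wp\le\Wopt<\infty$, the first claim follows. The other two follow from
Theorem \ref{thpeak}, because $C(\beta)(1+2\beta+\frac12\sqrt\beta)$ is
$1+O(\sqrt\beta)$ and is at most $28(2+\ln2)<76$.
\end{proof}

\subsection{The worst case}
Let $R(L,\beta)$ be the supremum of $\Wopt/\Wp$ over all instances with $L$
links and any number of agents that satisfy (A1)--(A3) and have $\Wopt>0$.

\begin{theorem}[Worst Case]\label{thworst}
As $L\to\infty$, uniformly in $\beta\in(0,1]$,
\[
R(L,\beta)-1=(1+o(1))(\gamma-1)=(1+o(1))(\Gamma-1).
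\]
In particular, $R(L,\beta)=(1+o(1))\,\beta\ln L/\ln\ln L$ for fixed $\beta$,
and $R(L,\beta)-1=(1+o(1))\sqrt{2\beta\ln L}$ if $\beta\ln L\to0$.
\end{theorem}

The lower bound uses the following instance. Fix a real $\nu>0$ and integers
$k>\nu$ and $m\ge2$, and put $n=mk$ and $\sigma=k/\nu>1$. There are $L$
disjoint links with $n$ agents each. Every agent has $b_i=\beta$, and $a_i^l=1$
on his link. He is \emph{active}, with valuation $x$, with probability $\nu/n$,
and otherwise his valuation is $0$. If $B$ is the number of active agents on a
link, then $\Wopt=L\,\E\min\{1,\beta B\}$.

\begin{lemma}[Unavoidable Overload]\label{lemover}
Let $\rho=\Prob(B\ge k)/m$, let $J\in\{1,\dots,L\}$, and put
$\Delta=J/L+e^{-J\rho}$. Then
\[
\Wp\le L\,\frac{1+\Delta(\sigma-1)}{\sigma}.
\]
\end{lemma}

\begin{proof}
Condition on the private coins, so that each agent has a fixed demand for the
case that he is active. Let $Y_l$ be the sum of these numbers over all agents
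of link $l$, and $S_l$ their sum over the active agents. The welfare is at most
$\E\sum_lS_l/\max_{l'}S_{l'}$. Number the links so that $Y_1\ge\dots\ge Y_L$.

Given $B\ge k$, a uniformly chosen $k$-subset of the active agents of link $l$
is a uniform $k$-subset of all its $n$ agents. Such a set is distributed as the
first block of a uniform ordered partition into $m$ blocks of size $k$. In
every partition some block has sum at least $Y_l/m$. By symmetry,
$\Prob(S_l\ge Y_l/m)\ge\rho$.

Let $F$ be the event that $S_l\ge Y_l/m$ for some $l\le J$. Then
$\Prob(F^c)\le e^{-J\rho}$, and $\max_{l'}S_{l'}\ge Y_J/m$ on $F$. For $l>J$
the variable $S_l$ is independent of $F$, and
$\E S_l\le\nu Y_J/n=Y_J/(m\sigma)$. Such a link contributes at most
$\Prob(F)/\sigma+\Prob(F^c)$, and it contributes nothing if $Y_J=0$. Each of
the first $J$ links contributes at most $1$. The average contribution is thus
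at most $1/\sigma+(1-1/\sigma)(J/L+\Prob(F^c))$.
\end{proof}

\begin{lemma}[Binomial Tail]\label{lemtail}
With $\Phi$ the standard normal distribution function,
\[
\Prob(B\ge k)\ge1-\Phi\Bigl(\sqrt{2\,\tfrac{m+1}{m-1}\,\nu H(\sigma)}\Bigr).
\]
\end{lemma}

\begin{proof}
The inequality of Zubkov and Serov \cite{ZS} states that a binomial variable
with $n$ trials and mean $\nu$ satisfies
$\Prob(B\ge k)\ge1-\Phi(\sqrt{2I})$ for integers $k$ with $\nu<k<n$, where
\[
I=k\ln\frac k\nu+(n-k)\ln\frac{n-k}{n-\nu}.
\]
Applying $\ln s\le s-1$ to the second logarithm gives
$I\le\nu H(\sigma)+(k-\nu)^2/(n-\nu)$. Since $H(1)=H'(1)=0$ and
$H''\ge1/\sigma$ on $[1,\sigma]$, we have $(k-\nu)^2/k\le2\nu H(\sigma)$.
Together with $n-\nu\ge(m-1)k$, this gives
$I\le\frac{m+1}{m-1}\nu H(\sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thworst}]
Theorem \ref{thlink} gives $R\le\Gamma$, and \eqref{gam} gives
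$\Gamma-1=(1+o(1))(\gamma-1)$. For the lower bound it suffices, by passing to
subsequences, to consider $L\to\infty$ with $\beta\to\beta_0\in[0,1]$.

Fix a small $\delta>0$ and let $m=\lceil4/\delta\rceil$. In both cases below we
choose $\nu$ and $k$ with
\begin{equation}\label{choice}
1<\sigma=O(\ln L),\qquad\nu H(\sigma)\le(1-\delta+o(1))\ln L .
\end{equation}
We have $(1-\delta)\frac{m+1}{m-1}<1-\delta/2$, and
$1-\Phi(s)=e^{-(1+o(1))s^2/2}$ as $s\to\infty$. So Lemma \ref{lemtail} gives
$\rho\ge L^{-1+\delta/2}$ for large $L$. With $J=\lceil L^{1-\delta/4}\rceil$
we get $\Delta\sigma\to0$, and Lemma \ref{lemover} yields
\begin{equation}\label{ratio}
R(L,\beta)\ge\E\min\{1,\beta B\}\cdot\bigl(\sigma-o(\sigma-1)\bigr).
\end{equation}

\emph{Case $\beta_0=0$.} Take $\nu=1/\beta$ and
$k=\lfloor(1+(1-\delta)(\gamma-1))/\beta\rfloor$. By \eqref{gam},
$\sigma-1=(1-\delta-o(1))(\gamma-1)$. The function $H$ is convex and increasing
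on $[1,\infty)$, so $H(\sigma)\le(1-\delta)H(\gamma)$, and \eqref{choice}
holds. The variable $\beta B$ has mean $1$ and variance at most $\beta$, so
$\E\min\{1,\beta B\}\ge1-\frac12\sqrt\beta$. Moreover
$\sigma\sqrt\beta\le\sqrt\beta+\sqrt\beta(\gamma-1)=o(\gamma-1)$. Hence
\eqref{ratio} gives $R-1\ge(1-\delta-o(1))(\gamma-1)$.

\emph{Case $\beta_0>0$.} Now $\gamma\to\infty$ and
$\gamma\ln\gamma=(1+o(1))\beta\ln L$. Take $\nu=\delta/\beta$ and
$k=\lfloor(1-\delta)\gamma/\beta\rfloor$. Then
$\sigma=(1-\delta-o(1))\gamma/\delta$, and $\nu H(\sigma)\le k\ln\sigma$ gives
\eqref{choice}. Also
\[
\E\min\{1,\beta B\}\ge\beta(1-e^{-\nu})
\ge\delta\Bigl(1-\frac\delta{2\beta}\Bigr).
\]
Hence \eqref{ratio} gives
$R\ge\bigl((1-\delta)(1-\delta/(2\beta_0))-o(1)\bigr)\gamma$.

Letting $\delta\to0$ completes both cases. The two special formulas follow from
$H(s)\sim s\ln s$ as $s\to\infty$ and $H(s)\sim(s-1)^2/2$ as $s\to1$.
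\end{proof}

The lower bound persists under the stronger assumptions of \cite{SA}. Adding
$\zeta(1-e^{-x/\zeta^2})$ to every valuation changes $\Wopt$ and $\Wp$ by at
most $N\zeta$. It makes the valuations smooth, strictly increasing and strictly
concave, and for small $\zeta>0$ it makes all optimal rates positive.

\section{Discussion and Generalizations}

\subsection*{Relevant Literature}
The model and the allocation rule are those of \cite{SA}. The version
\eqref{alloc}, which leaves feasible demands unchanged, is essentially the one
in \cite{SAgen}. Those papers study Nash equilibria under complete information,
as do the distributed mechanisms of \cite{HA} and the scalar-bid mechanisms of
\cite{MB,YH,JT,CFS}. Theorem \ref{thlink} keeps the full implementation result
of \cite[Section 3]{SA} and adds a guarantee under private information. It
needs neither two active agents on each link nor a constant that is small
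relative to the curvature of the valuations.

The closest Bayesian results concern Kelly's mechanism, in which each resource
is shared in proportion to the payments offered for it. On one link, Syrgkanis
and Tardos \cite{ST} proved a welfare guarantee of $2-\sqrt3$, and Caragiannis
and Voudouris \cite{CV} improved it to $1/2$. Christodoulou, Sgouritsa and Tang
\cite{CST} proved the bound $1/2$ for several resources and subadditive
valuations. They also showed that no constant bound holds for general concave
valuations of several resources. A unicast agent values the minimum of his link
shares, which is not subadditive, so these guarantees do not cover routes with
several links. Our guarantee $1/\Gamma$ holds for arbitrary routes, although it
exceeds $1/2$ only when $\beta\ln L$ is small. Efficiency in large markets has
been studied for other mechanisms in \cite{MV,FILRS}. We know of no earlier
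determination of the welfare that a common scaling factor permits under private
information.

Several ingredients are standard. Problem \eqref{CP1} is the ex ante relaxation
used in \cite{Alaei}. Lemma \ref{lempeak}(c) is the congestion estimate of
randomised rounding \cite{RT}, and the variance bound is the self-bounding
argument of \cite{BLM}. The price quotes combine the auctioneer of Arrow and
Debreu \cite{AD}, Hurwicz's device of charging an agent at prices quoted by
others \cite{Hurwicz}, and quadratic scoring \cite{Brier}. The welfare estimate
in Theorem \ref{thlink} is a smoothness argument in the manner of \cite{ST}.
Charging for contributions to the peak is the principle of peak-load pricing
\cite{Boiteux}, and Lemma \ref{lemstat} adapts Radner's argument that
stationarity implies optimality in smooth concave teams \cite{Radner}. The
partition step in Lemma \ref{lemover} is familiar from the divisible case of
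the Manickam--Mikl\'os--Singhi problem.

\subsection*{Scaling route by route}
The dependence on $L$ is caused by the common factor. Suppose that in $\mG_1$
agent $i$ instead receives $y_i/\max\{1,g_i(y)\}$, where $g_i$ is the largest
load on his own route. This allocation is still always feasible, but it is not
proportional in our sense. The proofs of Section \ref{secLink} apply with $g_i$
in place of $g$ for agent $i$. If all routes have at most $D$ links, $D\ge2$,
then Theorem \ref{thlink} holds with $\gamma$ defined by
$H(\gamma)=\beta\ln D$, however large the network is.

\subsection*{Correlated valuations}
Independence cannot be dropped. Let $\beta=1$ and take $L$ disjoint unit links
with $n=\lceil\sqrt L\rceil$ agents each. Independently across links, with
probability $1/\sqrt L$ all agents of a link are active, and otherwise one
uniformly chosen agent is. Then $\Wopt=L$.

Order the links by $Y_l$ as in Lemma \ref{lemover}. The expected number of
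links before the first fully active one is at most $\sqrt L$, and the expected
number of fully active links is $\sqrt L$. Every other link contributes at most
$1/n$ in expectation. So no proportional mechanism obtains more than a fraction
$3/\sqrt L$ of the optimum.

\subsection*{Budget balance and participation}
Both mechanisms are weakly budget balanced at every realisation of an
equilibrium. They are individually rational in expectation given an agent's
type. We have not obtained strong budget balance or ex post individual
rationality under private information, and we have not tried to optimise the
constant $76$.

\end{document}
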